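# The Price of Cautious Monotonicity in Case-Based Reasoning with Abstract Argumentation and Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstract argumentation for case-based reasoning (AA-CBR) is not cautiously monotonic. Paulino-Passos and Toni repaired it by discarding unsurprising cases, and conjectured that the resulting model, cAA-CBR, may also save time and space. They applied both models to legal precedents through an exponential encoding of pro-plaintiff and pro-defendant factors. We determine the cost of the two models under this encoding, for consistent precedents. AA-CBR needs only quadratically many arguments, runs in polynomial time and respects precedential constraint. In contrast, cAA-CBR can violate precedential constraint, can keep $2^{(1-o(1))n}$ arguments for $O(n^2)$ precedents over $n$ factors, and has a PSPACE-complete prediction problem. Three pro-plaintiff factors suffice for hardness, while two give a polynomial algorithm. Discarding different cases cannot help: on coherent casebases, cAA-CBR is the only cautiously monotonic classifier that reproduces past outcomes and applies AA-CBR to a subset of the casebase. Finally, by also changing how attacks are chosen, we obtain a polynomial-time model that respects precedential constraint and is cautiously monotonic under the addition of precedents.

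## 1 Introduction

*Case-based reasoning* decides a new problem by comparing it with problems decided before. In *AA-CBR* (Čyras, Satoh, and Toni 2016) the comparison is a debate in an abstract argumentation framework (Dung 1995). Past cases are arguments, more specific cases attack less specific ones with the opposite outcome, and the prediction depends on whether a default argument survives.

Paulino-Passos and Toni (2021) showed that AA-CBR lacks *cautious monotonicity*: storing one of its own predictions as a past case can change other predictions. Their variant *cAA-CBR* restores the property by keeping only a *concise* subset of the casebase. They left its complexity open, and conjectured that the smaller framework may bring savings in time and space.

Their case study uses legal precedents described by *factors*, each favouring one party. A precedent is expanded into all the cases obtained by deleting factors of the losing party. This expansion is exponential, and a scalable treatment of factors was left open too. They compare the two models after removing *spikes*, the arguments with no path to the default argument, and on their data the two frameworks coincide.

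We show that in general the two models are far apart, and that cAA-CBR is the expensive one. For $m$ consistent precedents over $n$ factors, our results are as follows.

| | AA-CBR | cAA-CBR |
|---|---|---|
| Past cases that are not spikes | at most $m^2$ | up to $2^{(1-o(1))n}$, with $m=O(n^2)$ |
| Prediction from the precedents | polynomial time | PSPACE-complete |
| Precedential constraint | respected | can be violated |

Hardness needs only three pro-plaintiff factors, and only one precedent with more than two losing factors. Lowering either the three or the one makes the problem tractable. We also prove, with no complexity assumption, that reproducing cAA-CBR by AA-CBR on *any* coherent casebase can require $2^{n^{\Omega(1)}}$ cases.

These bounds apply to the whole method of repairing AA-CBR by discarding cases, because cAA-CBR is the only such repair that reproduces past outcomes. We complement them with a tractable, cautiously monotonic model for precedents that chooses its attacks differently. The longer proofs are in the appendix.

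## 2 Motivating illustration

We write $\Pi$ for the plaintiff and $\Delta$ for the defendant, who wins by default. A precedent $(W,L,o)$ lists the winner's factors, the loser's factors and the winner. Throughout, juxtaposition denotes union, so $abw$ is $\{a,b,w\}$.

**Example 1 (Growth).** There are $k\ge2$ grounds of complaint $a_1,\dots,a_k$. Each succeeds alone, and each is answered by either of two defences. This gives the precedents $(a_i,\varnothing,\Pi)$, $(u_i,a_i,\Delta)$ and $(v_i,a_i,\Delta)$. One more precedent says that all the grounds together outweigh all the defences.

This last precedent expands into $4^k$ cases. In AA-CBR only the $2k$ cases with a single defence attack anything. However, cAA-CBR finds these unsurprising, as some ground is still unanswered in them. It keeps instead the $2^k$ cases with one defence for each ground.

**Example 2 (Precedential constraint).** Take grounds $a,b$, defences $w,u,z$, and the precedents
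$$(a,\varnothing,\Pi),\ (b,\varnothing,\Pi),\ (w,a,\Delta),\ (u,b,\Delta),\ (ab,wu,\Pi),\ (wz,ab,\Delta).$$
The concise subset consists of the plaintiff cases $a,b,abwu$ and the defendant cases $aw,bu,bwz$.

The new case $abwuz$ is the last precedent with one more defence, so the defendant should win *a fortiori*. Yet in the concise subset $abwu$ is unattacked and attacks $aw$, the only attacker of $a$. Thus cAA-CBR finds for the plaintiff.

## 3 Preliminaries

**Casebases and classifiers.** Fix a set $F$ of $n$ features and the outcomes $\Pi,\Delta$. We write $\bar o$ for the outcome other than $o$. A *case* is a pair $(x,o)$ with $\varnothing\ne x\subseteq F$, and cases are compared by inclusion of their feature sets. A *casebase* is a set of cases. It is *coherent* if no $x$ has both outcomes. **All casebases in this paper are coherent.**

A *classifier* $\mathbb C$ assigns an outcome $\mathbb C(D,N)$ to each casebase $D$ and new case $N\subseteq F$. It is *cautiously monotonic* if
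$$\mathbb C(D\cup\{(x,o)\},\cdot)=\mathbb C(D,\cdot)$$
whenever $\mathbb C(D,x)=o$ and $D\cup\{(x,o)\}$ is a casebase.

**AA-CBR and cAA-CBR.** We use the set-based versions of both models.

**Definition 3** (adapted from Čyras, Satoh, and Toni 2016). The *arguments* of $D$ are its cases and the *default argument* $(\varnothing,\Delta)$. An argument $(x,o)$ *attacks* $(y,\bar o)$ if $y\subsetneq x$ and there is no $(x',o)\in D$ with $y\subsetneq x'\subsetneq x$.

An argument $(x,o)$ is *relevant* to $N$ if $x\subseteq N$. It is *accepted* if it is relevant and has no accepted attacker, and *rejected* otherwise. The outcome $\mathrm{AA}(D,N)$ is $\Delta$ if the default argument is accepted, and $\Pi$ otherwise.

The attack relation is acyclic, so acceptance is well defined. It is membership in the grounded extension when the new case attacks the irrelevant arguments. A *spike* is a case with no attack path to the default argument. We write $D_{<x}=\{(y,o)\in D: y\subsetneq x\}$.

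**Definition 4** (adapted from Paulino-Passos and Toni 2021). The subset $\mathrm{concise}(D)$ is the $K\subseteq D$ such that, for all $(x,o)\in D$,
$$(x,o)\in K\iff \mathrm{AA}(K_{<x},x)\neq o. \tag{1}$$
We set $\mathrm{cAA}(D,N)=\mathrm{AA}(\mathrm{concise}(D),N)$.

Condition (1) determines $K$ by induction on $|x|$. Its right side says that the case is *surprising*. The original definition also asks that the case be *sufficient*, which is automatic for coherent casebases by (b) below.

**Lemma 5.** *Let $K=\mathrm{concise}(D)$.*

*(a) $\mathrm{AA}(D,N)$ depends only on the cases relevant to $N$.*

*(b) If $(x,o)\in D$, then $\mathrm{AA}(D,x)=\mathrm{cAA}(D,x)=o$.*

*(c) If $K\subseteq D'\subseteq D$, then $\mathrm{concise}(D')=K$.*

*Proof.* These facts are essentially in Paulino-Passos and Toni (2021). Parts (a) and (c) follow from the definitions.

For (b), take $N=x$. Each relevant argument with outcome $\bar o$ lies strictly below $x$, so it has a relevant attacker. By downward induction, the accepted arguments are exactly the relevant ones with outcome $o$. This proves the claim for AA. For cAA, apply it to $K$ if $(x,o)\in K$, and use (1) and (a) otherwise. ∎

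## 4 AA-CBR with factors

From now on $F$ is partitioned into plaintiff factors $F_\Pi$ and defendant factors $F_\Delta$.

**Definition 6** (adapted from Paulino-Passos and Toni 2021). A *precedent* is a triple $p=(W,L,o)$ with a nonempty *winning set* $W\subseteq F_o$ and a *losing set* $L\subseteq F_{\bar o}$. We write $\mathrm{facts}(p)=W\cup L$. A *precedent base* $\Gamma$ is a set of precedents, and $m=|\Gamma|$. Its *expansion* is
$$\mathrm{ex}(\Gamma)=\{(W\cup Y,o) : (W,L,o)\in\Gamma,\ Y\subseteq L\}.$$
We call $\Gamma$ *consistent* if $\mathrm{ex}(\Gamma)$ is coherent.

Equivalently, $\Gamma$ has no pair $(W,L,\Pi)$, $(W',L',\Delta)$ with $W\subseteq L'$ and $W'\subseteq L$.

Following the result model of precedent (Horty 2004), $\Gamma$ *forces* $o$ for $N$ if some $(W,L,o)\in\Gamma$ has $W\subseteq N$ and $N\cap F_{\bar o}\subseteq L$. A prediction function *respects precedential constraint* if it returns every forced outcome. It is *factor-monotone* if adding plaintiff factors and deleting defendant factors never changes $\Pi$ into $\Delta$. A factor-monotone function that is correct on the facts of each precedent respects precedential constraint.

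Our first result is that the exponential expansion is harmless for AA-CBR.

**Theorem 7.** *Let $\Gamma$ be consistent. At most $m^2$ cases of $\mathrm{ex}(\Gamma)$ are not spikes, and $\mathrm{AA}(\mathrm{ex}(\Gamma),N)$ is computable from $\Gamma$ and $N$ in polynomial time. Moreover, $\mathrm{AA}(\mathrm{ex}(\Gamma),\cdot)$ is factor-monotone and respects precedential constraint.*

The reason is that attackers are minimal, so an attacker never concedes more losing factors than its target already contains (Appendix A.1).

## 5 Cautious monotonicity by pruning

Examples 1 and 2 suggest looking for a better choice of cases to discard. We show that there is no other choice.

**Definition 8.** A *pruning repair* of AA-CBR is a classifier $\mathbb C$ such that:

1. $\mathbb C$ is cautiously monotonic;
2. $\mathbb C(D,x)=o$ for every $(x,o)\in D$;
3. for every $D$ there is $S\subseteq D$ with $\mathbb C(D,\cdot)=\mathrm{AA}(S,\cdot)$.

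The subset $S$ may depend on $D$ in any way.

**Theorem 9.** *The only pruning repair of AA-CBR is* cAA.

*Proof.* The classifier cAA is cautiously monotonic (Paulino-Passos and Toni 2021), so it is a pruning repair by Lemma 5(b).

Let $\mathbb C$ be a pruning repair and $K=\mathrm{concise}(D)$. Choose $S\subseteq K$ with $\mathbb C(K,\cdot)=\mathrm{AA}(S,\cdot)$. Suppose that $(x,o)$ is a minimal case of $K\setminus S$. The cases of $S$ relevant to $x$ are then exactly $K_{<x}$. By (1), $\mathbb C(K,x)\ne o$, contrary to condition 2. Hence $S=K$.

Now add the cases of $D\setminus K$ to $K$ one at a time. By Lemma 5(b), $\mathrm{AA}(K,\cdot)$ predicts each of them. Cautious monotonicity therefore gives $\mathbb C(D,\cdot)=\mathrm{AA}(K,\cdot)$. ∎

Together with Example 2, this gives an impossibility result.

**Corollary 10.** *If $|F_\Pi|\ge2$ and $|F_\Delta|\ge3$, no pruning repair respects precedential constraint on the expansions of all consistent precedent bases.*

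One could instead discard whole precedents before expanding. A classifier on consistent precedent bases is *cautiously monotonic for precedents* if its predictions never change on adding a precedent whose outcome it predicts from that precedent's facts, provided the base stays consistent.

**Theorem 11.** *Let $|F_\Pi|\ge2$ and $|F_\Delta|\ge4$. No classifier on consistent precedent bases is cautiously monotonic for precedents, is correct on the facts of each precedent, and on each $\Gamma$ equals $\mathrm{AA}(\mathrm{ex}(\Gamma'),\cdot)$ for some $\Gamma'\subseteq\Gamma$.*

*Proof.* Let $\Gamma_0$ consist of
$$(a,\varnothing,\Pi),\ (b,\varnothing,\Pi),\ (w,a,\Delta),\ (w',a,\Delta),\ (u,b,\Delta),\ (u',b,\Delta).$$
Obtain $\Gamma_1$ by adding $(ab,wu,\Pi)$ to $\Gamma_0$, and $\Gamma_2$ by adding $(ab,wu',\Pi)$ instead.

If a subset of $\Gamma_i$ omits a precedent, it mispredicts the first omitted one in the order listed. So on $\Gamma_i$ the classifier equals $f_i=\mathrm{AA}(\mathrm{ex}(\Gamma_i),\cdot)$.

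In both expansions $abw$ is unattacked and attacks $aw$. Hence $f_1(abwu')=f_2(abwu)=\Pi$. On the consistent base $\Gamma_1\cup\Gamma_2$, the classifier must therefore equal both $f_1$ and $f_2$. But $f_1(abw'u)=\Pi$, since $abu$ attacks $bu$, whereas $f_2(abw'u)=\Delta$. ∎

## 6 Lower bounds for cAA-CBR

By Theorem 9, every result in this section holds for every pruning repair.

**Time.** Our main result contrasts with Theorem 7.

**Theorem 12.** *Given a consistent precedent base $\Gamma$ and a new case $N$, deciding whether $\mathrm{cAA}(\mathrm{ex}(\Gamma),N)=\Pi$ is PSPACE-complete. This holds even if $|F_\Pi|=3$ and all precedents but one have at most two losing factors.*

The proof (Appendix A.2) uses the fact that a case can be made surprising exactly when *no* suitable smaller case was kept. This is a negated existential quantifier, and it can be nested. The cases kept from a single precedent then record the values of all the nodes in the evaluation tree of a quantified Boolean formula.

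Both the third plaintiff factor and the exceptional precedent are needed, unless P = PSPACE.

**Theorem 13.** *For consistent $\Gamma$, the casebase $\mathrm{concise}(\mathrm{ex}(\Gamma))$, and hence every prediction, is computable in polynomial time if $|F_\Pi|\le2$, or if all losing sets have size bounded by a constant.*

**Space.** One might still hope to learn slowly but store the result compactly. We bound the size of three increasingly liberal representations.

**Theorem 14.**

1. *For infinitely many $n$ there is a consistent $\Gamma$ with $m=O(n^2)$ such that $\mathrm{concise}(\mathrm{ex}(\Gamma))$ has $2^{(1-o(1))n}$ cases that are not spikes.*
2. *For infinitely many $n$ there is a consistent $\Gamma$ with $m=O(n)$ such that every coherent $S$ with $\mathrm{AA}(S,\cdot)=\mathrm{cAA}(\mathrm{ex}(\Gamma),\cdot)$ has $2^{\Omega(n^{1/18})}$ cases.*
3. *If the functions $\mathrm{cAA}(\mathrm{ex}(\Gamma),\cdot)$, for consistent $\Gamma$, have Boolean circuits of size polynomial in $n+m$, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

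*All three statements hold with $|F_\Pi|=3$.*

The exponent in part 1 is asymptotically optimal, since a coherent casebase has fewer than $2^n$ cases. On the same inputs AA-CBR has $O(n^4)$ cases that are not spikes. In part 2, $S$ may contain invented cases from outside the expansion.

## 7 A tractable cautiously monotonic model

The models in Section 5 choose cases and then let Definition 3 fix the attacks. We now choose the attacks too, by conducting a separate debate about each attacker. Fix a lexicographic order on sets of factors.

**Definition 15.** Let $\mathit{Pro}$ and $\mathit{Con}$ be sets of precedents with outcomes $o$ and $\bar o$ respectively. The tree $\mathcal T(x,o,\mathit{Pro},\mathit{Con})$ has a root labelled $(x,o)$.

Let $W_1,\dots,W_r$ list, in order, the inclusion-minimal winning sets in $\mathit{Con}$. For $j=1,\dots,r$, the root is attacked by the root of
$$\mathcal T_j=\mathcal T(x\cup W_j,\ \bar o,\ \mathit{Pro}_j,\ \mathit{Con}_j),$$
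where:

- $\mathit{Pro}_j$ consists of the $p\in\mathit{Con}$ such that $j$ is the largest index with $W_j\subseteq\mathrm{facts}(p)$, and none of $\mathcal T_1,\dots,\mathcal T_{j-1}$ accepts $\mathrm{facts}(p)$;
- $\mathit{Con}_j$ consists of the $p\in\mathit{Pro}$ with $W_j\subseteq\mathrm{facts}(p)$.

The tree *accepts* $N$ if $x\subseteq N$ and no $\mathcal T_j$ accepts $N$. Let $\Gamma_o$ be the set of precedents of $\Gamma$ won by $o$. The outcome $\mathrm{tAA}(\Gamma,N)$ is $\Delta$ if $\mathcal T(\varnothing,\Delta,\Gamma_\Delta,\Gamma_\Pi)$ accepts $N$, and $\Pi$ otherwise.

**Theorem 16.** *For consistent $\Gamma$, the tree has at most $nm^2+1$ nodes and is computable in polynomial time. Its non-root nodes are labelled by cases of $\mathrm{ex}(\Gamma)$, each strictly more specific than the node it attacks. The classifier* tAA *respects precedential constraint and is cautiously monotonic for precedents.*

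Predictions are thus still explained by disputes between past cases. What is given up is that the cases present determine the attacks between them.

## 8 Related work and discussion

Cautious monotonicity is a standard postulate of non-monotonic reasoning (Kraus, Lehmann, and Magidor 1990). Its application to AA-CBR, concise subsets, spikes and the expansion of precedents all come from Paulino-Passos and Toni (2021), the closest earlier work.

For explicitly listed casebases both models run in polynomial time. Gould et al. (2024) give a cubic bound for constructing the AA-CBR framework, and extend it to preferences. Paulino-Passos and Toni (2023) find experimentally that cAA-CBR gives smaller models than AA-CBR, and list the relation with precedential constraint as open. Gould, Gaul, and Toni (2025) eliminate spikes by adding supports. We know of no earlier complexity classification of either model when the input is a precedent base.

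The concise subset of an explicit casebase is of course never larger than that casebase. Our bounds show that the conjectured advantage is reversed, in the worst case, for precedents with factors. They do not say how often this happens on real data. Theorem 9 also relies on the repair being defined on all coherent casebases, as cAA-CBR is, and not just on expansions.

Several of our techniques have earlier sources. Encoding the evaluation tree of a quantified formula in a partial order goes back to Ladner (1977). Counting changes of a Boolean function along chains goes back to Markov (1958). Theorem 14 follows the style of succinctness results in knowledge compilation (Darwiche and Marquis 2002). The recursion in Definition 15 is in the spirit of learning rules with local exceptions (Kivinen, Mannila, and Ukkonen 1994).

## 9 Conclusion

On consistent precedents with factors, AA-CBR is small, fast and respects precedential constraint. Its only pruning repair can lose all three properties, and is PSPACE-complete already with three plaintiff factors. The three properties can be combined with cautious monotonicity for precedents if the attacks are chosen differently. It remains open whether the bound in Theorem 14(2) can be raised to $2^{\Omega(n)}$, and how well tAA predicts in practice.

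## A Proofs of theorems

### A.1 Proof of Theorem 7

We begin with a lemma that is also used for Theorem 16.

**Lemma 17.** *Consider a finite acyclic framework whose arguments carry labels $(x,o)$, with a default argument labelled $(\varnothing,\Delta)$ and acceptance as in Definition 3. Suppose that every attack goes from some $(x,o)$ to some $(y,\bar o)$ with $y\subseteq x$ and $x\setminus y\subseteq F_o$. Then the prediction function is factor-monotone.*

*Proof.* Obtain $N'$ from $N$ by adding plaintiff factors and deleting defendant factors. We prove two claims about arguments $\beta$ relevant to both, by induction along attacks.

*A defendant argument $\beta$ rejected for $N$ is rejected for $N'$.* It has an attacker $\alpha$ accepted for $N$. As $\alpha$ adds only plaintiff factors to $\beta$, it is relevant to $N'$. By the second claim for $\alpha$, it is accepted for $N'$.

*A plaintiff argument $\beta$ rejected for $N'$ is rejected for $N$.* The argument is symmetric.

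The lemma is the first claim for the default argument. ∎

*Proof of Theorem 7.* Suppose that $(W\cup Y,o)$, obtained from the precedent $(W,L,o)$, attacks $(y,\bar o)$. The set $W'=y\cap F_{\bar o}$ is contained in $Y$. It is either empty or the winning set of a precedent for $\bar o$. Thus $(W\cup W',o)\in\mathrm{ex}(\Gamma)$ and
$$y\subseteq W\cup W'\subseteq W\cup Y.$$
The first inclusion is strict, by coherence or because $y=\varnothing$. Minimality of attackers gives $Y=W'$.

Let $D^*$ consist of the cases of $\mathrm{ex}(\Gamma)$ of this form $(W\cup W',o)$. Each precedent contributes at most $m$ of them, so $|D^*|\le m^2$, and $D^*$ is computable in polynomial time. Cases outside $D^*$ attack nothing, and so are spikes.

Passing to $D^*$ creates no new attack. Indeed, if intermediate cases block an attack on $\beta$, then a minimal one of them attacks $\beta$, and so lies in $D^*$. Hence $\mathrm{AA}(\mathrm{ex}(\Gamma),\cdot)=\mathrm{AA}(D^*,\cdot)$.

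Finally, $Y=W'$ says that an attacker adds only factors of its own side. Lemmas 17 and 5(b) complete the proof. ∎

### A.2 Proof of Theorem 12

We first show that concision simulates a selection process on sets. We then show that this process evaluates quantified formulas.

**Selection by concision.** An *antichain* is a family of pairwise incomparable sets.

**Definition 18.** Let $\mathcal Q_0,\dots,\mathcal Q_k$, with $k\ge1$, be antichains of nonempty subsets of a finite set $U$. By recursion on $|B|$, for $B\subseteq U$:

- $Q$ is *fresh in $B$* if $Q\subseteq B$ and no selected proper subset of $B$ contains $Q$;
- $B$ is *selected* if every $\mathcal Q_i$ has a member that is fresh in $B$.

Choose a set $H$ and pairwise incomparable nonempty *tags* $T_1,\dots,T_k\subseteq H$. Let $F_\Pi=\{a,b,c\}$, and let $F_\Delta$ be the disjoint union of $U$, $H$ and $\{w,z\}$. Define $\Gamma$ as follows, where $1\le i\le k$.

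| Type | Precedents |
|---|---|
| 1 | $(a,\varnothing,\Pi)$, $(b,\varnothing,\Pi)$, $(c,\varnothing,\Pi)$ |
| 2 | $(w,a,\Delta)$, $(T_i,b,\Delta)$ |
| 3 | $(ab,\ wT_i,\ \Pi)$ |
| 4 | $(wT_iQ,\ ab,\ \Delta)$ for $Q\in\mathcal Q_i\cup\{\{z\}\}$ |
| 5 | $(wHQ,\ c,\ \Delta)$ for $Q\in\mathcal Q_0$ |
| 6 | $(abc,\ wHU,\ \Pi)$ |

For $B\subseteq U$, write $\tau_B=(abcwHB,\Pi)$ and $N_B=abcwzHB$.

**Lemma 19.** *The base $\Gamma$ is consistent, and:*

*(a) $\mathrm{concise}(\mathrm{ex}(\Gamma))$ is the set $K$ consisting of the cases $(W\cup L,o)$ for the precedents of types 1–5, and the cases $\tau_B$ for selected $B$;*

*(b) $\mathrm{cAA}(\mathrm{ex}(\Gamma),N_B)=\Pi$ iff every $Q\in\mathcal Q_0$ with $Q\subseteq B$ is contained in a selected subset of $B$, possibly $B$ itself.*

*Proof.* For consistency, consider each plaintiff precedent. Type 1 has empty losing sets. Type 3 could conflict only with type 4, but $wT_iQ\not\subseteq wT_j$. Type 6 has no conflict, since no losing set contains $abc$.

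Call $\rho_i=(abwT_i,\Pi)$ an *anchor*. The attacks in $K$ are as follows, because the tags and the families are antichains.

| Argument | Its attackers |
|---|---|
| default | $a$, $b$, $c$ |
| $a$ | $aw$ |
| $b$ | all $bT_i$ |
| $c$ | all $cwHQ$ with $Q\in\mathcal Q_0$ |
| $aw$ | all anchors |
| $bT_i$ | $\rho_i$ |
| $\rho_i$ | all $abwT_iQ$ with $Q\in\mathcal Q_i\cup\{\{z\}\}$ |
| $abwT_iQ$ or $cwHQ$, with $Q\subseteq U$ | the $\tau_B$ with $B$ minimal among selected supersets of $Q$ |
| $abwT_iz$ or $\tau_B$ | none |

The attacks in a downward closed part of $K$, such as $K_{<x}$, are the restrictions of these. In such a part the table gives:

(∗) If some anchor is present and relevant, then at least one of $a,b$ is accepted iff some anchor is accepted.

For (a), we check (1) for every case $(x,o)$ of the expansion. Defendant cases with no plaintiff factor are predicted $\Delta$, and are not in $K$. The remaining cases are these.

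- *Type 1.* Nothing lies below, so the prediction is $\Delta$. These cases are in $K$.
- *Types 2 and 5.* Below $aw$, $bT_i$ and $cwHQ$ lies only $a$, $b$ and $c$ respectively. The prediction is $\Pi$, and these cases are in $K$.
- *Type 3.* Let $x=abY$ with $Y\subsetneq wT_i$. Either $w\notin Y$ and $a$ is unattacked, or $Y$ contains no tag and $b$ is unattacked. The prediction is $\Pi$, and the case is not in $K$. Below $\rho_i$ lie exactly $a,b,aw,bT_i$. The prediction is $\Delta$, and $\rho_i\in K$.
- *Type 4.* Below $awT_iQ$ lie exactly $a,aw$, and below $bwT_iQ$ lie exactly $b,bT_i$. Both are predicted $\Delta$, and neither is in $K$. Below $abwT_iQ$ lie exactly $a,b,aw,bT_i,\rho_i$. The prediction is $\Pi$, and this case is in $K$.
- *Type 6.* If $wH\not\subseteq x$, then $c$ is unattacked. The prediction is $\Pi$, and the case is not in $K$. Otherwise the case is some $\tau_B$, and all anchors lie below it. An attacker of $c$ or of an anchor is present and accepted iff its set $Q$ is fresh in $B$. By (∗), the prediction is $\Delta$ iff $c$ and all anchors are rejected, that is, iff $B$ is selected.

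For (b), each anchor is rejected for $N_B$, being attacked by $abwT_iz$. By (∗), the outcome is $\Pi$ iff $c$ is accepted. By the table, this is the stated condition. ∎

**Evaluating quantifiers.** Let $V_1,\dots,V_d$, with $d\ge1$, be disjoint nonempty sets of Boolean variables. Let $\varphi_0$ be a DNF over them. We view its terms as sets of literals, and may assume that they are non-contradictory and form an antichain. Put
$$\varphi_t=\neg\exists V_t\,\varphi_{t-1}\qquad(1\le t\le d).$$

Let $E_t$ be the set of all positive and negative literals over $V_t$. Let $E_0=\{e,e'\}$ consist of two new elements, and put $U=E_0\cup\dots\cup E_d$.

A set is *canonical of level $t$*, for $0\le t\le d$, if it is $E_0\cdots E_t\,\sigma$, where $\sigma$ consists of exactly one literal for each variable of $V_{t+1}\cup\dots\cup V_d$. It is *true* if the assignment $\sigma$ satisfies $\varphi_t$. For $t\ge 1$, a canonical set of level $t$ is therefore true iff it has no true canonical subset of level $t-1$.

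We use two kinds of families. Let $R$ be $\{e\}$, $\{e'\}$ or a pair of complementary literals. For each such $R$ there is a *guard*
$$\mathcal G_R=\{E_u\cup\{\ell\} : 0\le u\le d,\ \ell\in R\}.$$
The *tests* of levels $0,\dots,d$ are
$$\begin{aligned}
\mathcal S_{0,\ell}&=\{E_0\cup C: C\text{ a term of }\varphi_0\}\cup\{E_u\cup\{\ell\}:u>0\} &&(\ell\in E_1),\\
\mathcal S_{t,\ell}&=\{E_u:u<t\}\cup\{E_u\cup\{\ell\}:u>t\} &&(0<t<d,\ \ell\in E_{t+1}),\\
\mathcal S_d&=\{E_u:u<d\}.
\end{aligned}$$

Each member of each family contains exactly one $E_u$ in full. Within a family, distinct members containing the same $E_u$ are incomparable. So all the families are antichains. List them as $\mathcal Q_0,\dots,\mathcal Q_k$, with $\mathcal Q_0=\mathcal G_{\{e\}}$.

**Lemma 20.** *A set $B\subseteq U$ is selected iff it is canonical and true.*

*Proof.* We use induction on $|B|$.

*Suppose that $B$ is canonical of level $t$.* Its selected proper subsets are canonical of lower level, so none contains $E_t$. Hence every subset of $B$ containing $E_t$ is fresh. This supplies a fresh member for:

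- each guard $\mathcal G_R$, namely $E_t\cup\{\ell\}$ with $\ell\in R\cap B$;
- each test of level $s>t$, namely $E_t$;
- each test $\mathcal S_{s,\ell}$ with $s<t$, namely $E_t\cup\{\ell\}$, since $\ell\in E_{s+1}\subseteq B$.

Only the tests of level $t$ remain. If $t=0$, they have a fresh member iff $B$ contains a term, that is, iff $B$ is true.

If $t\ge1$, their members inside $B$ are $E_0,\dots,E_{t-1}$. A selected subset of level $t-1$ contains all of these, and if there is no such subset then $E_{t-1}$ is fresh. By induction, $B$ is selected iff it has no true canonical subset of level $t-1$, that is, iff it is true.

*Suppose that $B$ is selected but not canonical.* The guards show that $B$ contains $E_0$ and at least one literal of each variable. Let $t$ be largest with $E_0\cdots E_t\subseteq B$. Then $t<d$, since $U$ is canonical.

Choose $\ell\in E_{t+1}\setminus B$, and a member $Q$ of $\mathcal S_{t,\ell}$ that is fresh in $B$. This member does not contain $\ell$.

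If $t=0$, then $Q=E_0\cup C$ for a term $C$. Extend $C$ to an assignment $\sigma\subseteq B$. The set $E_0\sigma$ is a true canonical subset of $B$ containing $Q$.

If $t\ge1$, then $Q=E_u$ with $u<t$. Choose a canonical $B'\subseteq B$ of level $t$. Either $B'$ is true, or it has a true canonical subset of level $t-1$. Again some true canonical subset of $B$ contains $Q$.

In both cases this subset is proper, as $B$ is not canonical. It is selected by induction, which contradicts the freshness of $Q$. ∎

Let $\Gamma$ be the precedent base built from these families, with any choice of tags. For canonical $B$ of level $t$,
$$\mathrm{cAA}(\mathrm{ex}(\Gamma),N_B)=\Pi\iff B\text{ is true}. \tag{2}$$
Indeed, if $B$ is true then it is selected, so the condition in Lemma 19(b) holds. Otherwise $E_t\cup\{e\}\in\mathcal Q_0$ lies in $B$ but in no selected subset of $B$.

*Proof of Theorem 12.* Deciding the truth of a closed prenex quantified Boolean formula with a CNF matrix is PSPACE-complete (Stockmeyer and Meyer 1973). For odd $d$,
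$$\varphi_d\equiv\forall V_d\,\exists V_{d-1}\cdots\forall V_1\,\neg\varphi_0,$$
and every such formula takes this shape after adding dummy variables.

Build $\Gamma$ with $|H|=k$ and singleton tags. This takes polynomial time, and only the type 6 precedent has more than two losing factors. By (2), the outcome for $N_U$ is $\Pi$ iff $\varphi_d$ holds.

For membership, let $\Gamma$ be any consistent base and $K=\mathrm{concise}(\mathrm{ex}(\Gamma))$. To decide whether $(x,o)\in K$, first test membership in $\mathrm{ex}(\Gamma)$, which takes polynomial time. Then evaluate $\mathrm{AA}(K_{<x},x)$ depth first from the default argument. Attackers and intermediate cases are found by enumerating proper subsets of $x$ and deciding their membership in $K$ recursively.

Membership calls nest to depth $O(n)$. Each stores an attack path of length at most $n$, with $O(n)$ bits per step. So polynomial space suffices. One more depth-first evaluation gives $\mathrm{AA}(K,N)$. ∎

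### A.3 Proof of Theorem 13

If the losing sets have bounded size, the expansion has $O(m)$ cases and (1) can be applied directly.

Now let $F_\Pi\subseteq\{a,b\}$ and $K=\mathrm{concise}(\mathrm{ex}(\Gamma))$. The expansion has at most $4m$ defendant cases. Consider $(x,\Pi)\in K$, where $x=W\cup Y$, $W=x\cap F_\Pi$ and $Y=x\cap F_\Delta\ne\varnothing$. We claim that $Y$ is a union of at most two winning sets.

Every $W\cup Y'$ with $Y'\subseteq Y$ is a plaintiff case of the expansion. By coherence, no defendant case below $x$ has plaintiff part $W$.

Call the minimal plaintiff winning sets contained in $W$ *roots*. They are in $K$, since no plaintiff case lies below them. They are exactly the attackers of the default argument in $K_{<x}$. As $(x,\Pi)$ is kept, each root $r$ has an attacker that is accepted in $K_{<x}$. The plaintiff part of this attacker contains $r$ and is a proper subset of $W$. Hence $W=ab$, the root $r$ is a singleton, and the attacker is $(r\cup W_r,\Delta)$ for a winning set $W_r\subseteq Y$.

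No plaintiff case of $K_{<x}$ contains $r\cup W_r$. Such a case cannot have plaintiff part $r$, by coherence of the expansion. It would therefore have plaintiff part $W$ and be unattacked in $K_{<x}$. A minimal one would then attack the accepted case $(r\cup W_r,\Delta)$, which is impossible.

Put $x'=W\cup\bigcup_r W_r\subseteq x$, which is a plaintiff case of the expansion. In $K_{<x'}$ the roots are the same, and each has an unattacked attacker. So $(x',\Pi)\in K$. By the previous paragraph it is not in $K_{<x}$. Thus $x'=x$, which proves the claim.

Let $D'$ consist of all defendant cases of the expansion, and those of its plaintiff cases whose defendant part is a union of at most two winning sets (possibly none). Then $K\subseteq D'$, and $D'$ is computable in polynomial time. By Lemma 5(c), $K=\mathrm{concise}(D')$. ∎

### A.4 Proof of Theorem 14

**Part 1.** For $s\ge1$ put $k=4^s$. Let $U$ consist of $k+1$ disjoint blocks of size $2s$, and let $\mathcal Q_i$ consist of the $s$-element subsets of block $i$. Apply Lemma 19 with $|H|=k$ and singleton tags. Then $n=2s(k+1)+k+5$ and $m=O(k^2)=O(n^2)$.

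Let $B$ have exactly $s$ elements in each block. No proper subset of $B$ contains a member of every family, so none is selected. Hence $B$ is selected. The case $\tau_B$ attacks an attacker of $c$, and so is not a spike. The number of such $B$ is
$$\binom{2s}{s}^{k+1}\ge\Big(\frac{4^s}{2s+1}\Big)^{k+1}=2^{(1-o(1))n}.$$

**Part 2.** We use the following theorem of Håstad (1986). For fixed $h\ge2$, a depth-$h$ circuit of unbounded fan-in AND and OR gates over literals that computes the parity of $s$ bits has size $2^{\Omega(s^{1/(h-1)})}$.

Take $d=3$, $V_3=\{x_1,\dots,x_s\}$ and $V_2=\{y_1,\dots,y_s\}$, and let $V_1$ hold one dummy variable. Let $\psi$ be a CNF of size $O(s)$ stating that $y_1=x_1$, that $y_i=y_{i-1}\oplus x_i$ for $i>1$, and that $y_s$ is true. With $\varphi_0=\neg\psi$, the formula $\varphi_2$ says that $x_1,\dots,x_s$ have even parity.

Build $\Gamma$ as in A.2, now with $H=\{h_1,\dots,h_k\}$ and tags $T_i=H\setminus\{h_i\}$. Then $n=\Theta(s)$ and $m=O(s)$. Let $f=\mathrm{AA}(K,\cdot)$, with $K$ as in Lemma 19.

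We claim that $f(N)$ is determined by the following 18 conditions, each preserved when $N$ grows:

- for each of $a,b,c,w,z,H$, that $N$ contains it (six conditions);
- that $N$ contains some tag;
- that some type 4 case of $K$ is relevant;
- that for every $i$, some type 4 case of $K$ with tag $T_i$ is relevant;
- that some type 5 case of $K$ is relevant;
- for each of the four $Q\in\mathcal Q_0$, that $Q\subseteq N$, and that $Q\subseteq B\subseteq N$ for some selected $B$ (eight conditions).

Suppose first that $abcwH\subseteq N$. If $z\notin N$, then $N$ is a plaintiff case of the expansion, so $f(N)=\Pi$. If $z\in N$, Lemma 19(b) expresses $f(N)$ by the last eight conditions.

Otherwise no $\tau_B$ is relevant, so all relevant cases of types 4 and 5 are accepted. This determines the status of $c$. Some anchor is relevant iff $N$ contains $abw$ and a tag.

If no anchor is relevant, then $a$ is accepted iff $a\in N$ and $w\notin N$, while $b$ is accepted iff $b\in N$ and $N$ contains no tag. If some anchor is relevant, then by (∗) we need only know whether one is accepted. When $H\not\subseteq N$, exactly one anchor is relevant, and it is accepted iff no type 4 case is relevant. When $H\subseteq N$, all anchors are relevant, and one is accepted iff some $i$ has no relevant type 4 case. This proves the claim.

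It follows that $f$ changes value at most 18 times along any chain of sets.

Now let $S$ be coherent with $\mathrm{AA}(S,\cdot)=f$. By Lemma 5(b), every case $(x,o)$ of $S$ has $f(x)=o$, and also $f(\varnothing)=\Delta$. An attack path is therefore a chain along which $f$ alternates, and has at most 18 attacks.

For each argument of $S$ introduce two gates. Its acceptance is the AND of the presence of its factors and the rejection of its attackers. Its rejection is the dual OR. This gives a circuit for $f$ with $2(|S|+1)$ gates and depth at most 19.

Restrict the input to $N_B$ with $B=E_0E_1E_2\sigma$. Each input becomes a constant or a literal over $V_3$, and by (2) the circuit computes parity. Håstad's theorem gives $|S|=2^{\Omega(n^{1/18})}$.

**Part 3.** For a language in PSPACE and an input length $s$, the construction of Stockmeyer and Meyer (1973) gives a polynomial-size prenex formula with a CNF matrix and $s$ free variables that defines the language on that length. Write it as $\varphi_{d-1}$, with $d$ even and $V_d$ the free variables, and build $\Gamma$ as in A.2.

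Restrict a circuit for $\mathrm{cAA}(\mathrm{ex}(\Gamma),\cdot)$ to the inputs $N_B$ with $B$ canonical of level $d-1$. By (2), the result decides the language on length $s$. ∎

### A.5 Proof of Theorem 16

**Shape.** Every call in the recursion satisfies two invariants:

1. $x\subseteq\mathrm{facts}(p)$ for all $p\in\mathit{Pro}\cup\mathit{Con}$;
2. except at the root, some $p\in\mathit{Pro}$ has winning set $x\cap F_o$.

The first is immediate. For the second, take $p\in\mathit{Con}$ with winning set $W_j$. Its facts contain no other $W_i$, so no other subtree accepts them and $p\in\mathit{Pro}_j$. By the first invariant, $(x\cup W_j)\cap F_{\bar o}=W_j$.

Hence every non-root label is in $\mathrm{ex}(\Gamma)$. A child strictly contains its parent, by coherence, or at the root because $W_j\neq\varnothing$. So the depth is at most $n$.

**Size.** The sets $\mathit{Pro}_j$ are disjoint, so a pair of opposing precedents in a call passes to at most one child. At each depth, the products $|\mathit{Pro}|\,|\mathit{Con}|$ therefore sum to at most $m^2$.

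A non-root call has at most $|\mathit{Con}|\le|\mathit{Pro}|\,|\mathit{Con}|$ children, and the root has at most $m$. So there are at most $m^2$ nodes at each positive depth. The work at each node is polynomial.

**Precedential constraint.** We show by induction on height that each tree accepts the facts of every $p\in\mathit{Pro}$ and of no $p\in\mathit{Con}$.

If $p\in\mathit{Pro}$, then for each $j$ either $W_j\not\subseteq\mathrm{facts}(p)$ or $p\in\mathit{Con}_j$. So no $\mathcal T_j$ accepts its facts. If $p\in\mathit{Con}$, let $j$ be largest with $W_j\subseteq\mathrm{facts}(p)$. Either an earlier subtree accepts its facts, or $p\in\mathit{Pro}_j$ and $\mathcal T_j$ does.

Thus tAA is correct on every precedent. It is factor-monotone by Lemma 17, so it respects precedential constraint.

**Cautious monotonicity.** Let $q$ be a precedent with facts $N$ and outcome $\mathrm{tAA}(\Gamma,N)$. By factor-monotonicity, $\mathrm{tAA}(\Gamma,\cdot)$ is correct on all of $\mathrm{ex}(\Gamma\cup\{q\})$. So $\Gamma\cup\{q\}$ is consistent.

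For each tree $\mathcal T=\mathcal T(x,o,\mathit{Pro},\mathit{Con})$ in the recursion with $x\subseteq N$, we prove two claims by induction on height.

*If $q$ has outcome $o$ and $\mathcal T$ accepts $N$, then adding $q$ to $\mathit{Pro}$ leaves $\mathcal T$ unchanged.* The list $W_1,\dots,W_r$ is the same. Take $j=1,\dots,r$ in turn. The earlier subtrees are unchanged, and hence so is $\mathit{Pro}_j$. The set $\mathit{Con}_j$ may gain $q$. But $\mathcal T_j$ does not accept $N$, so it is unchanged by the second claim.

*If $q$ has outcome $\bar o$ and $\mathcal T$ does not accept $N$, then adding $q$ to $\mathit{Con}$ leaves $\mathcal T$ unchanged.* Some $\mathcal T_i$ accepts $N$. So the winning set of $q$ contains $W_i$, and the list of minimal winning sets is the same. Let $j\ge i$ be largest with $W_j\subseteq N$. The subtrees before $\mathcal T_j$ are unchanged. If one of them accepts $N$, then $q$ is passed to no child. Otherwise $i=j$, so $q$ joins $\mathit{Pro}_j$, and $\mathcal T_j$ is unchanged by the first claim. In both cases the later subtrees are unchanged too.

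Applying the appropriate claim at the root gives $\mathrm{tAA}(\Gamma\cup\{q\},\cdot)=\mathrm{tAA}(\Gamma,\cdot)$. ∎
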